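# MODE LOCKING FOR OPTIMAL CONTROL PROBLEMS ON PLANAR POLYGONAL MULTI-DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effective Hamiltonian of a two-scale control system whose fast variable moves in a periodic partition of the plane into polygons. In each phase the velocity set is constant and convex, contains the origin in its interior, and has a $C^2$ boundary with positive curvature. We prove that on the unit level curve of the effective Hamiltonian, outside a set of Hausdorff dimension zero, either some optimal trajectory is periodic or the cell problem has a piecewise affine solution whose characteristics foliate the plane. The shape of the polygons and the contrast are arbitrary. For two isotropic phases this yields a dichotomy: either the medium is a laminate, or the level curve consists of segments with rational normals, up to a set of dimension zero. A triangular tiling shows that the exceptional set can be uncountable.

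**Key words.** optimal control, multi-domains, cell problem, effective Hamiltonian, periodic trajectories, devil's staircase

**AMS subject classifications.** 49L25, 35B27, 37J51, 37E10

## 1 Introduction

This paper concerns the cell problem that arises in singular perturbation and homogenization on multi-domains. Let the plane be divided periodically into polygonal phases $\Omega_1,\dots,\Omega_m$, with velocity sets $G_1,\dots,G_m$, and consider the system

$$\dot X(s)=\varepsilon\dot Y(s)\in G_i\qquad\text{when }Y(s)\in\Omega_i. \tag{1.1}$$

As $\varepsilon\to0$, the slow variable $X$ is governed by an effective Hamiltonian $\overline H$. The number $\overline H(p)$ is the best long-run average of the velocity paired with $p$. We ask what $\overline H$ looks like, and which fast motions achieve it.

Forcadel and Rao [8] solved the cell problem and proved convergence for singularly perturbed systems with a controllable fast variable on a chessboard. They also pointed out that other periodic partitions can be treated. Homogenization on multi-domains is studied in [6]; see [7] for the general theory. These works do not describe the shape of $\overline H$. That shape has been computed numerically [12], and exactly in special geometries: the isotropic chessboard with contrast at least $\sqrt{3/2}$ [1], a generalized Manhattan metric [13], and slit tori [11]. We know of no earlier description for general polygonal partitions.

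For smooth media in the plane, the reference is Aubry–Mather theory [4, 5]. For a generic smooth potential, $\overline H$ locally depends on a single variable on a dense open set [16]. Nevertheless, close to a homogeneous medium, KAM tori give a set of positive measure of momenta whose optimal motions are quasi-periodic. The opposite behavior, in which almost every momentum is locked to a rational direction, is Aubry's *complete devil's staircase* [3]. For the role of hyperbolicity in this question, see [10, 14].

We show that polygonal media are locked, however small the contrast, unless the cell problem has piecewise affine solutions. No hyperbolicity is assumed. The key observation is that refraction at straight interfaces sends parallel beams to parallel beams. The widening of such beams defines a function of bounded variation over an irrational rotation. If its mean is not zero, optimal trajectories nearly close up, with an exponentially small error. If its mean is zero, we show that they fill the plane and are parallel in each polygon.

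The main difficulty comes from the discontinuities. Trajectories may slide along an interface, graze it, or branch at a vertex. We prove that these phenomena obstruct the argument for only countably many momenta.

Several ideas are classical. The ordering of minimizers is that of [4]. The passage from hyperbolicity to exponential flatness is known for smooth metrics [10]. In the case of zero mean we adapt Denjoy's argument against wandering intervals (see [9]) and E. Hopf's Riccati argument for surfaces without conjugate points.

### 1.1 Setting of the problem

Let $\Lambda\subset\mathbb R^2$ be a lattice. We assume the following.

**(H1)** Each $\Omega_i$ is a $\Lambda$-periodic union of triangles of a locally finite, $\Lambda$-periodic, edge-to-edge triangulation of $\mathbb R^2$. Each triangle belongs to exactly one phase.

**(H2)** Each $G_i$ is compact and convex, contains $0$ in its interior, and has a $C^2$ boundary with positive curvature.

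Every periodic polygonal partition can be refined so that (H1) holds. Set

$$H_i(q)=\max_{v\in G_i}q\cdot v,\qquad K_i=\{H_i\le1\},\qquad \sigma_i(v)=\max_{q\in K_i}q\cdot v .$$

The set $K_i$ also satisfies (H2), and $\sigma_i(v)$ is the time needed for the displacement $v$ in phase $i$. For a triangle $T\subset\Omega_i$ we write $G_T,H_T,K_T,\sigma_T$. A phase is *isotropic* with index $n_i$ if $H_i(q)=|q|/n_i$.

The *interface* is the union of the edges that separate different phases. The medium is a *laminate* if the interface is a union of parallel lines. A *$k$-junction* is a point near which the interface consists of $k$ half-lines that bound sectors of $k$ different phases.

As in [8], we use Filippov's regularization. A *trajectory* is a Lipschitz solution of

$$\dot\gamma\in G(\gamma),\qquad G(y)=\operatorname{co}\bigcup_{T\ni y}G_T ,$$

where the triangles are closed. Since $G$ is upper semicontinuous with compact convex values, locally uniform limits of trajectories are trajectories [2]. Let $d(x,y)$ be the minimal time from $x$ to $y$. It is attained and comparable to $|x-y|$. By subadditivity, the limit $N(v)=\lim_{t\to\infty}d(0,tv)/t$ exists, is convex, and satisfies $N(z)\le d(x,x+z)$ for $z\in\Lambda$. The effective Hamiltonian is

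$$\overline H(p)=\max_{N(v)\le1}p\cdot v=\lim_{t\to\infty}\ \sup_\gamma\frac{p\cdot(\gamma(t)-\gamma(0))}{t}.$$

Up to the sign of $p$, this is the ergodic formula (4.1) of [8], written for (1.1). By homogeneity it suffices to study the convex curve $\Gamma=\{\overline H=1\}$.

**Definition 1.1** (Periodic regimes and affine correctors). *Let $p\in\Gamma$.*

*(i) We write $p\in\mathcal P$ if some trajectory satisfies $\gamma(t+t_0)=\gamma(t)+z$ for all $t$, with $z\in\Lambda$ and $p\cdot z=t_0>0$.*

*(ii) We write $p\in\mathcal A$ if there is a continuous function $u$, affine on each triangle, such that $u-p\cdot y$ is periodic, $H_T(Du)=1$ in each $T$, and the following holds. The characteristics, which follow $DH_T(Du)$ in $T$, cross all edges transversally, and exactly one of them passes through each point, vertices included. We call $u$ an affine corrector.*

The trajectory in (i) is optimal, and it is periodic modulo $\Lambda$.

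### 1.2 Main results

**Theorem 1.2** (Mode locking). *Assume **(H1)-(H2)**. Then $\Gamma\setminus(\mathcal P\cup\mathcal A)$ has Hausdorff dimension zero.*

We say that the medium is *completely locked* if $\Gamma\setminus\mathcal P$ has Hausdorff dimension zero. A point of $\mathcal P$ lies on a face $\{p\in\Gamma:p\cdot z=N(z)\}$ with $z\in\Lambda\setminus\{0\}$, and there are countably many such faces. In a completely locked medium, $\Gamma$ is therefore a union of open segments with lattice normals and of a closed set of dimension zero. In particular, $\overline H$ is locally linear outside a closed cone of dimension one.

**Theorem 1.3** (Complete locking). *Assume **(H1)-(H2)**.*

*(i) A medium made of two isotropic phases with different indices is completely locked if and only if it is not a laminate.*

*(ii) A medium is completely locked if it has a $3$-junction of isotropic phases with distinct indices.*

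*(iii) A medium is completely locked if it has a $2$-junction, between phases $i$ and $j$, whose half-lines are not opposite, and if $\partial K_i\cap\partial K_j$ is at most countable.*

*(iv) If there is a $k$-junction with $k\ge3$, the medium with velocity sets $r_iG_i$ is completely locked for almost every $r\in(0,\infty)^m$.*

Part (i) covers every polygonal pattern of two isotropic materials. Part (iii) covers a polygonal inclusion that is strictly faster, or strictly slower, than the surrounding phase in all directions. We do not classify all media for which $\mathcal A$ is uncountable.

The next result shows that "dimension zero" cannot be replaced by "countable".

**Theorem 1.4** (An uncountable exceptional set). *Cut each square of $\mathbb Z^2$ along its diagonal of slope $-1$. Give the lower triangle the index $1$ and the upper triangle the index $\beta$. If $\beta>1$ is close enough to $1$, then $\Gamma$ contains a $C^1$ arc that is not a segment, and $\Gamma\setminus(\mathcal P\cup\mathcal A)$ is uncountable.*

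Section 2 collects preliminary results on optimal trajectories. Section 3 reduces the cell problem to a rotation and proves Theorem 1.2. Section 4 deals with affine correctors and Theorem 1.3, and Section 5 contains the proof of Theorem 1.4.

## 2 Preliminary results

Fix $p\in\Gamma$. The positive constants $c,C$ may depend on $p$. We write $v\wedge w=v_1w_2-v_2w_1$.

Since $d(z,0)\ge-p\cdot z$ for $z\in\Lambda$, the function $u(y)=\inf_{z\in\Lambda}\{p\cdot z+d(z,y)\}$ is finite. It satisfies

$$u(y+z)=u(y)+p\cdot z\quad(z\in\Lambda),\qquad u(y)-u(x)\le d(x,y). \tag{2.1}$$

The *excess* of a trajectory on $[s,t]$ is $t-s-u(\gamma(t))+u(\gamma(s))$. It is nonnegative and additive. A trajectory is *calibrated* if its excess vanishes, and *complete* if it is defined on $\mathbb R$.

Calibrated trajectories are time-optimal, so $c|t-s|\le|\gamma(t)-\gamma(s)|\le C|t-s|$. They are stable under limits, lattice translations and concatenation.

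**Lemma 2.1** (Local structure). *Away from the vertices, a calibrated trajectory is a locally finite broken line, straight inside each triangle. At a point of an open edge with tangent $\tau$, either it runs along the edge for a positive time, or it crosses from a triangle $T$ to another one $T'$. In the second case the velocities $v,v'$ satisfy Snell's law*

$$D\sigma_T(v)\cdot\tau=D\sigma_{T'}(v')\cdot\tau .$$

*Proof.* By Jensen's inequality and strict convexity, the fastest path inside a triangle is straight. In particular, an optimal trajectory cannot leave an edge and return to it within one triangle. Near a point of an open edge, the times spent on that edge therefore form an interval. If this interval is a point, the two adjacent segments lie in different triangles, since otherwise the corner could be cut. Varying the crossing point gives Snell's law. ∎

**Proposition 2.2** (A recurrent trajectory). *Let $p\notin\mathcal P$. There is a complete calibrated trajectory $\gamma$ with the following properties.*

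*(i) As $t\to\pm\infty$, $\gamma(t)/t\to\omega$, where $N(\omega)=p\cdot\omega=1$.*

*(ii) The curves $\gamma+z$, $z\in\Lambda$, are pairwise disjoint, and $\gamma$ is a locally uniform limit of time shifts of curves $\gamma+z$ with $z\ne0$.*

*(iii) The curve $\gamma$ meets no vertex and runs along no edge.*

*(iv) The form $\ell(y)=\omega\wedge y$ is injective on $\Lambda$, and $\gamma+z$ lies to the left of $\gamma$ if and only if $\ell(z)>0$.*

*Proof.* **Step 1: Choice of $\gamma$.** Take $v$ with $N(v)=p\cdot v=1$. Optimal trajectories from $0$ to $tv$ have excess $o(t)$. They therefore contain arbitrarily long arcs with arbitrarily small excess. By translating these arcs and passing to the limit, we obtain a complete calibrated trajectory.

Modulo $\Lambda$, such trajectories form a compact metrizable space on which time shifts act. Choose an ergodic invariant probability measure on it.

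Suppose a calibrated trajectory satisfies $\gamma(t)=\gamma(s)+z$ with $t>s$ and $z\in\Lambda$. Then $t-s=p\cdot z$, and repeating this arc shows that $p\in\mathcal P$. Hence

$$\text{every calibrated trajectory is injective modulo }\Lambda. \tag{2.2}$$

In particular, each one meets vertices only finitely many times. By Poincaré's recurrence theorem, almost every trajectory meets no vertex and is recurrent. Birkhoff's theorem gives the limit in (i), and calibration gives $N(\omega)=p\cdot\omega=1$. We choose such a trajectory. It satisfies (i) and (ii).

**Step 2: No sliding.** Suppose $\gamma$ runs along an edge $e$. Let $\gamma^j\to\gamma$ be the translates given by (ii). They are disjoint from $\gamma$, so near the middle of the sliding part they avoid $e$. Along a subsequence, they follow chords of one triangle adjacent to $e$. Each chord has an endpoint on another edge. The limit chord lies in $e\cap\gamma$, so $\gamma$ contains a vertex. This is a contradiction.

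**Step 3: Order.** The curve $\gamma$ divides the plane into a left part $U^+$ and a right part $U^-$. By (i), for each $\kappa>0$ the set $U^\pm$ contains all sufficiently distant points of the cone $\{\pm\ell(y)>\kappa|y|\}$. So $U^\pm$ meets $U^\pm+z$. Since $\gamma$ and $\gamma+z$ are disjoint, $U^+$ and $U^++z$ are nested.

If $\ell(z)>0$ and $y\in U^+$, then $y-nz\in U^-$ for large $n$. This excludes $U^+\subset U^++z$, so $U^++z\subset U^+$.

Finally, suppose $\Lambda\cap\ker\ell=\mathbb Zz_0$ with $z_0\ne0$. The order just found shows that no translate other than $\gamma$ enters the open region between $\gamma-z_0$ and $\gamma+z_0$. This contradicts (ii). ∎

We now introduce notation that also covers limits of such trajectories. A *ray* is a sequence $(e_n,T_n,x_n,q_n)$ of the following kind. The edges $e_n\neq e_{n+1}$ belong to the triangle $T_n\ne T_{n-1}$, the point $x_n$ lies in the closed edge $e_n$, and $q_n\in\partial K_{T_n}$. Let $\nu_n$ be the outer unit normal of $K_{T_n}$ at $q_n$. Let $\tau_n$ be the unit tangent of $e_n$ that points to the left when one enters $T_n$. We require

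$$x_{n+1}-x_n=l_n\nu_n,\quad l_n\ge0,\qquad \eta_n:=q_n\cdot\tau_n=q_{n-1}\cdot\tau_n,$$

$$a_n:=\nu_n\wedge\tau_n\ge0,\qquad b_n:=\nu_n\wedge\tau_{n+1}\ge0 .$$

The sequence of edges is the *itinerary*. The ray is *grazing* if some $a_n$ or $b_n$ vanishes. The trajectory $\gamma$ defines a non-grazing ray, with $q_n=D\sigma_{T_n}(x_{n+1}-x_n)$.

If $q_n$ moves counterclockwise on $\partial K_{T_n}$ with arclength $\lambda$, then

$$d\eta_n=a_n\,d\lambda,\qquad d\eta_{n+1}=b_n\,d\lambda. \tag{2.3}$$

So for a given itinerary, one momentum determines all the others continuously, and $\eta_{n+1}$ is a strictly increasing function of $\eta_n$. Moreover, $x_{n+1}$ is determined by $(x_n,q_n)$ if $b_n>0$, and $x_n$ is determined by $(x_{n+1},q_n)$ if $a_n>0$.

**Lemma 2.3** (Comparison of two rays). *Consider two rays with the same itinerary, and write $x_n'-x_n=s_n\tau_n$ and $\delta_n=\eta_n'-\eta_n$. Then*

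$$b_ns_{n+1}=a_ns_n+l_n'\,\nu_n\wedge\nu_n', \tag{2.4}$$

*and $\delta_n$, $\delta_{n+1}$, $\nu_n\wedge\nu_n'$ have the same sign. If $a_n,b_n,a_n',b_n'\ge c$, then $|\nu_n\wedge\nu_n'|$ is comparable to $|\delta_n|$, and*

$$\delta_{n+1}=\frac{b_n}{a_n}\,e^{O(|\delta_n|)}\,\delta_n. \tag{2.5}$$

*Proof.* Take the wedge product of $\nu_n$ with $s_{n+1}\tau_{n+1}-s_n\tau_n=l_n'\nu_n'-l_n\nu_n$. This gives (2.4). The admissible directions form an arc of angle less than $\pi$, and the directions with $a_n,b_n\ge c$ form a subarc. The remaining claims follow by integrating (2.3) between $q_n$ and $q_n'$, using the positive curvature. ∎

## 3 The cell problem

In this section $p\in\Gamma\setminus\mathcal P$, and $\gamma,\omega,\ell$ are given by Proposition 2.2. The set $D=\ell(\Lambda)$ is dense in $\mathbb R$. For $\theta=\ell(z)\in D$ we write $\gamma_\theta=\gamma+z$. These curves move to the left as $\theta$ increases.

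### 3.1 Reduction to a rotation

We may assume that $\gamma(0)$ is interior to a triangle. Let $J$ be a short segment centered at $\gamma(0)$ and orthogonal to $\gamma$, with unit tangent $\tau$ pointing left.

A translate that meets $J$ is straight in a fixed disc around $\gamma(0)$. It does not cross $\gamma$, so it is nearly parallel to $\gamma$ there. It has the same orientation, because $u$ increases at unit rate along both. It meets $J$ only once, because two meeting times would differ by at most $C|J|$.

By the ordering, the parameters of the translates that meet $J$ form an interval of $D$. By recurrence, this interval is not a single point.

Continued fractions provide bases $z^+,z^-$ of $\Lambda$ for which $\ell(z^+)>0>\ell(z^-)$ are arbitrarily small and $p\cdot z^\pm$ are arbitrarily large. We can thus choose an open interval $I$ of length $\ell(z^+)-\ell(z^-)$, with endpoints outside $D$, such that $\gamma_\theta$ meets $J$ for all $\theta\in I\cap D$. Call the meeting point $y(\theta)$. The function $Y(\theta)=y(\theta)\cdot\tau$ is strictly increasing.

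For $\theta\in I\cap D$, there is exactly one $\zeta(\theta)\in\{z^+,z^-\}$ such that

$$R\theta:=\theta-\ell(\zeta(\theta))\in I .$$

With the endpoints of $I$ identified, $R$ is an irrational rotation. The curve $\gamma_\theta$ passes through $y(\theta)$ and then through $y(R\theta)+\zeta(\theta)$. By (2.1), the time between these passages is $p\cdot\zeta(\theta)+O(|J|)$, which is positive and bounded. Call this arc $A_\theta$.

Each $\gamma_\theta$ is a concatenation of translates of the arcs $A_{R^k\theta}$, $k\in\mathbb Z$. The sums of $\ell(\zeta(R^k\theta))$ telescope, so the curves $\gamma_\theta$, $\theta\in I\cap D$, stay in a fixed strip around $\mathbb R\omega$.

**Lemma 3.1** (Finitely many itineraries). *Finitely many cut points divide $I$ into open intervals, called pieces, on each of which $\zeta$ and the itinerary of $A_\theta$ are constant. On a piece, each crossing point $x_n(\theta)$ moves strictly in the direction $\tau_n$ as $\theta$ increases.*

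*Proof.* For each vertex $w$ there is a threshold $\Theta(w)$ such that $w$ is to the left of $\gamma_\theta$ for $\theta<\Theta(w)$, and to the right for $\theta>\Theta(w)$. All arcs $A_\theta$ lie in a fixed disc. Cut $I$ at its endpoints, at the discontinuity of $\zeta$, and at the thresholds of the vertices in that disc.

Let $\theta<\theta'$ be in the same piece. The arcs $A_\theta,A_{\theta'}$, together with parts of $J$ and $J+\zeta$, bound a Jordan domain that lies between $\gamma_\theta$ and $\gamma_{\theta'}$. This domain contains no vertex, so the edges cut it along disjoint chords.

No chord has both ends on the same arc. Otherwise an innermost such chord would give a segment of that arc which leaves an edge and returns to it within one triangle. All chords therefore join $A_\theta$ to $A_{\theta'}$, and they meet the two arcs in the same order. ∎

Let $\theta'\in I\cap D$ tend to $\theta$ from one side. Every finite part of the itinerary of $\gamma_{\theta'}$ is eventually constant, and the crossing points converge by monotonicity. The segment issued from $J$ has length at least $c$, so its momentum converges. By (2.3), all the momenta converge.

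We obtain *limit rays* $\gamma_{\theta^+}$ and $\gamma_{\theta^-}$. They are calibrated and have asymptotic direction $\omega$. By (2.2), only finitely many of their points $x_n$ are vertices.

Let $P_j/Q_j$ be the convergents of $\ell(z^+)/|I|$, and set $z_j=(Q_j-P_j)z^++P_jz^-$. Then $R^{Q_j}$ is the rotation by $-\ell(z_j)$. We use the following standard facts.

- The numbers $\ell(z_j)$ alternate in sign, and $|\ell(z_j)|$ is comparable to $1/Q_{j+1}$.
- The vectors $z_j,z_{j+1}$ are independent, and $|z_j|\le CQ_j$.
- The first $Q_{j+1}$ iterates under $R$ of an interval of length $|\ell(z_j)|$ have disjoint interiors.

**Lemma 3.2** (Closing estimate). *Let $j$ be large. If $\theta$ and $\theta'=\theta-\ell(z_j)$ belong to $I\cap D$, then*

$$0\le N(z_j)-p\cdot z_j\le C\,|Y(\theta')-Y(\theta)|^2 .$$

*Proof.* Write $y=y(\theta)$ and $y'=y(\theta')$, and let $v,v'$ be the velocities at these points. Let $T$ be the triangle containing $J$, and fix a small $\rho>0$. Consider the segments from $y'-\rho v'$ to $y+\rho v$ and from $y-\rho v$ to $y'+\rho v'$. The sum of their excesses is

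$$\sigma_T\big(\rho(v+v')+y-y'\big)+\sigma_T\big(\rho(v+v')-y+y'\big)-4\rho\le C|y-y'|^2 ,$$

since $\sigma_T$ is $C^2$ away from $0$ and $\sigma_T(v+v')\le2$. Each excess obeys the same bound.

Now follow $\gamma_\theta$ from $y+\rho v$ to $y'-\rho v'+z_j$, and then the first segment translated by $z_j$. This path has displacement $z_j$ and duration at most $p\cdot z_j+C|y-y'|^2$. ∎

**Lemma 3.3** (The direction determines the momentum). *If $p'\in\Gamma$ and $p'\cdot\omega=1$, then $p'=p$.*

*Proof.* Among the $Q_{j+1}$ disjoint intervals above, at most two contain the endpoint of $I$. On one of the others, $Y$ increases by at most $C/Q_{j+1}$. Lemma 3.2 gives $N(z_j)-p\cdot z_j\le C\ell(z_j)^2$.

As a linear form, $p'-p=t\ell$ for some $t$. Since $p'\cdot z_j\le N(z_j)$, we get $t\ell(z_j)\le C\ell(z_j)^2$. The signs alternate and $\ell(z_j)\to0$, so $t=0$. ∎

For smooth and for continuous metrics, the corresponding statement is proved in [5] and [15].

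### 3.2 Singular momenta

For each $p\notin\mathcal P$ we fix one choice of the objects above. We call $p$ *singular* if some limit ray is grazing or passes through two distinct vertices.

**Proposition 3.4.** *There are at most countably many singular momenta.*

*Proof.* By Lemma 3.3, it suffices to show that the direction of $\omega$ belongs to a countable set that depends only on the medium.

**Step 1: A counting principle.** Suppose that $(x_n,q_n)$ lies in a prescribed countable set, and that $b_k>0$ for all $k\ge n$. The ray passes its last vertex after finitely many steps. There are countably many finite itineraries, so there are countably many possibilities for its position and momentum after that vertex. From then on, straight motion and Snell's law determine the ray, including its itinerary. They therefore determine its asymptotic direction. The same argument works backward in time if $a_k>0$ for all $k<n$.

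**Step 2: Grazing rays.** Let $w_n$ be the common vertex of $e_n$ and $e_{n+1}$. If $a_n=0$, then $x_{n+1}=w_n$ and $\nu_n$ is parallel to $e_n$. If $b_n=0$, then $x_n=w_n$ and $\nu_n$ is parallel to $e_{n+1}$. In both cases we have a position and a momentum in a countable set.

We claim that a limit ray cannot have $a_k=0$ and $b_n=0$ with $k\le n$. Consider $\gamma_{\theta^+}$; the case of $\gamma_{\theta^-}$ is its mirror image.

As $\theta'\downarrow\theta$, the points $x_{k+1}(\theta')$ approach $w_k$ from the left. So $\tau_{k+1}$ points away from $w_k$, and hence so does $\tau_k$. The segments of $\gamma_{\theta'}$ in $T_k$ are then positive combinations of $-\tau_k$ and $\tau_{k+1}$. This forces $\nu_k=-\tau_k$. Thus $q_k$ minimizes $q\cdot\tau_k$ on $K_{T_k}$, and

$$\eta_k(\theta')>\eta_k(\theta^+).$$

In the same way, $b_n=0$ forces $\nu_n=\tau_{n+1}$, and

$$\eta_{n+1}(\theta')<\eta_{n+1}(\theta^+).$$

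These two inequalities contradict the preservation of sign in Lemma 2.3. The claim follows.

If some $a_k$ vanishes, Step 1 now applies forward in time. Otherwise some $b_n$ vanishes, and Step 1 applies backward in time.

**Step 3: Two vertices.** Consider two non-grazing rays with the same finite itinerary, which join the same two distinct vertices. Then $s_n=0$ at both ends. If the $\delta_n$ were not zero, they would all have the same sign. Since some $l_n'$ is positive, (2.4) would then give $s_n\ne0$ at the final vertex. So the two rays coincide. The initial momentum thus lies in a countable set, and Step 1 applies. ∎

### 3.3 The return map

Assume now that $p$ is not singular. Then $a_n,b_n\ge c$ on all arcs $A_\theta$ with $\theta$ in a piece. Indeed, otherwise a monotone sequence of parameters would produce a grazing limit ray.

We regard $J$ and $J+\zeta$ as the first and last edges of $A_\theta$; Lemma 2.3 remains valid for them. Let $\eta(\theta)$ be the component along $\tau$ of the momentum at $y(\theta)$, and set

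$$\varphi(\theta)=\sum_n\log\frac{a_n}{b_n},$$

where the sum runs over the segments of $A_\theta$. The factor $e^{\varphi}$ measures the widening of a parallel beam.

**Lemma 3.5** (Return relations). *The functions $Y,\eta,\varphi$ have bounded variation. Let $\theta,\theta'$ belong to the same piece. Set $s=Y(\theta')-Y(\theta)$ and $\delta=\eta(\theta')-\eta(\theta)$, and let $\hat s,\hat\delta$ be the same differences for $R\theta,R\theta'$. Then*

$$\hat s=e^{\varphi(\theta)}s+\kappa\delta\quad\text{with }c\le\kappa\le C,\qquad \hat\delta=e^{-\varphi(\theta)+O(|\delta|)}\,\delta. \tag{3.1}$$

*These relations also hold for one-sided limits.*

*Proof.* We iterate (2.4) and (2.5) along the boundedly many segments of the arc. All the $\delta_n$ have the sign of $\delta$ and are comparable to it. The first segment has length at least $c$, which gives the lower bound on $\kappa$. This proves (3.1).

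On a piece, both ends of the first segment move monotonically, and they stay at distance at least $c$. So the direction of this segment has bounded variation, and so does $\eta$. Finally, $|\varphi(\theta')-\varphi(\theta)|\le C|\delta|$ on a piece. ∎

Extend $\varphi$ to a function of bounded variation on the circle $I$, and let $\chi$ be its mean. Define $S_k(\theta)$ for $k\in\mathbb Z$ by $S_0=0$ and $S_{k+1}-S_k=\varphi\circ R^k$. Since $\varphi$ is Riemann integrable, $S_k/k\to\chi$ uniformly. The Denjoy–Koksma inequality [9, Chapter VI] states that

$$|S_{\pm Q_j}(\theta)\mp Q_j\chi|\le\operatorname{Var}\varphi\qquad\text{for all }\theta\text{ and }j. \tag{3.2}$$

It passes to one-sided limits.

Given two parameters, we write $s_k,\delta_k$ for the differences of $Y$ and $\eta$ at their $k$-th iterates. As long as the iterates share their pieces, (3.1) gives

$$e^{-S_{k+1}}s_{k+1}-e^{-S_k}s_k=e^{-S_{k+1}}\kappa_k\delta_k,\qquad e^{S_{k+1}}\delta_{k+1}=e^{O(|\delta_k|)}e^{S_k}\delta_k. \tag{3.3}$$

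**Proposition 3.6** (Nonzero mean). *If $\chi\ne0$, then $0\le N(z_j)-p\cdot z_j\le Ce^{-cQ_{j+1}}$ for all large $j$.*

*Proof.* Take an interval of length $|\ell(z_j)|$ with endpoints in $D$, and consider its first $Q_{j+1}$ iterates. Each cut point belongs to at most two of them. So there are $2M+1$ consecutive iterates that contain no cut point, with $M\ge cQ_{j+1}$. Number them from $0$ to $2M$.

Their interiors are disjoint, so $\sum|\delta_k|\le\operatorname{Var}\eta$. By (3.3), the quantities $e^{S_k}|\delta_k|$ are all comparable.

Suppose $\chi>0$. Then $S_k-S_i\ge\chi(k-i)/2-C$ for $k\ge i$. Hence $|\delta_k|\le Ce^{-\chi k/2}$, and

$$|s_M|\le e^{S_M-S_{2M}}|s_{2M}|+C\sum_{k=M}^{2M-1}e^{S_M-S_{k+1}}|\delta_k|\le Ce^{-cM}.$$

If $\chi<0$, the same argument applies with the order of the indices reversed. Lemma 3.2, applied to the middle interval, concludes the proof. ∎

**Proposition 3.7** (Zero mean). *If $\chi=0$, then $p\in\mathcal A$.*

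*Proof.* **Step 1: There are no gaps.** Fix $\theta\in I$ and compare $\theta^-$ with $\theta^+$. For $k\ge k_0$, the point $R^k\theta$ is not a cut point, so (3.3) applies. The numbers $s_k$ and $\delta_k$ are jumps of functions of bounded variation at distinct points. They are therefore summable.

It follows that $e^{S_k}|\delta_k|$ is comparable to $e^{S_{k_0}}|\delta_{k_0}|$ for $k\ge k_0$. By (3.2), $S_k$ is bounded along $k=Q_j$. Since $\delta_k\to0$, we must have $\delta_k=0$ for all $k\geq k_0$. Then $e^{-S_k}s_k$ is constant, and the same argument gives $s_k=0$. We argue in the same way as $k\to-\infty$.

Thus the curves $\gamma_{\theta^-}$ and $\gamma_{\theta^+}$ coincide outside a bounded set. Since $p$ is not singular, neither contains a part of an edge, and their continuation in either direction is unique away from the vertices. If they were different, they would separate at one vertex and merge at another. Then $p$ would be singular.

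So $\gamma_{\theta^-}=\gamma_{\theta^+}$ as curves, and we call this curve $\gamma_\theta$. In particular, $Y$ and $\eta$ extend continuously to $I$, and $Y$ is strictly increasing.

**Step 2: The function $\eta$ is constant.** Fix $\theta\in I$ and $n\ge1$. Compare $\theta^+$ with $\theta'\downarrow\theta$. Eventually the iterates share their pieces for $|k|\le n$. For these $k$ we have $s_k>0$ and

$$\delta_k=e^{-S_k}\delta_0\,(1+o(1)).$$

If $\delta_0<0$, sum the first relation of (3.3) from $0$ to $n-1$ and use $s_n>0$. This gives

$$c\,|\delta_0|\sum_{k=0}^{n-1}e^{-2S_k}\le s_0\,(1+o(1)).$$

If $\delta_0>0$, the inequality $s_{-n}>0$ gives the same bound with the sum taken over $-n\le k<0$. The constant $c$ does not depend on $n$, and both sums diverge by (3.2). Hence $\delta_0/s_0\to0$.

As a function of $Y$, the continuous function $\eta$ thus has right derivative zero at every point. It is constant.

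**Step 3: The corrector.** By translation, $\gamma_\theta$ is defined for every real $\theta$ and depends continuously on $\theta$. These curves are pairwise disjoint, because any two are separated by two disjoint translates of $\gamma$. They cover the plane: each point lies on the curve whose parameter is its threshold, defined as in Lemma 3.1.

By Step 2 and (2.3), all momenta are constant on each piece. The segments of these curves therefore have only finitely many directions.

Through each interior point of a triangle $T$ there passes a calibrated segment. Its direction is unique, by concatenation and Lemma 2.1. By compactness, this direction depends continuously on the point. It is therefore a constant $\nu_T$.

At a point of differentiability of $u$, (2.1) gives $Du\cdot v\le\sigma_T(v)$ for all $v$, with equality for $v=\nu_T$. Hence $Du=D\sigma_T(\nu_T)$ almost everywhere in $T$. So $u$ is affine on $T$, and $H_T(Du)=1$. Its characteristics are the curves $\gamma_\theta$, which foliate the plane and cross all edges transversally. ∎

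### 3.4 Proof of Theorem 1.2

For independent $z,z'\in\Lambda$, let $\pi(z,z')$ be the solution of

$$\pi\cdot z=N(z),\qquad \pi\cdot z'=N(z').$$

Let $\mathcal Z$ be the set of those $p$ such that, for every $k$, the inequality

$$|p-\pi(z,z')|\le(|z|+|z'|)^{-k}$$

holds for infinitely many pairs $(z,z')$. The series $\sum(|z|+|z'|)^{-ks}$ converges when $ks>4$. So $\mathcal Z$ has zero $s$-dimensional Hausdorff measure for every $s>0$.

Let $p\in\Gamma\setminus(\mathcal P\cup\mathcal A)$ be nonsingular. By Proposition 3.7, $\chi\ne0$. Apply Proposition 3.6 to $z_j$ and $z_{j+1}$. Since $|z_j\wedge z_{j+1}|\ge c$ and $|z_j|+|z_{j+1}|\le CQ_{j+1}$, we obtain

$$|p-\pi(z_j,z_{j+1})|\le CQ_{j+1}e^{-cQ_{j+1}}.$$

Thus $p\in\mathcal Z$. The singular momenta are countable by Proposition 3.4, and the theorem follows. ∎

## 4 Properties of the effective Hamiltonian

We now prove Theorem 1.3. By Theorem 1.2, a medium is completely locked whenever $\mathcal A$ is at most countable.

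The characteristics of an affine corrector cross each edge in one sense. By (2.3), its gradient in one triangle therefore determines its gradient in all triangles, and hence determines $p$. For the same reason, the gradient does not jump across an edge inside a phase. It thus suffices to find one vertex at which only countably many gradients are possible.

### 4.1 Two isotropic phases

We normalize the indices to be $1$ (fast) and $\beta>1$ (slow). Angles of incidence are measured counterclockwise from the normal that points in the sense of crossing. Refraction from the slow phase to the fast one is the map $g$ defined by

$$\sin g(x)=\beta\sin x,\qquad |x|<\arcsin(1/\beta).$$

**Lemma 4.1** (Convexity of prisms). *Let $\alpha\ne0$. On their domains, the increasing maps*

$$y\mapsto g\big(g^{-1}(y)+\alpha\big)\qquad\text{and}\qquad x\mapsto g^{-1}\big(g(x)+\alpha\big)$$

*have second derivatives with the signs of $\alpha$ and $-\alpha$, respectively.*

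*Proof.* Put $\Delta=\beta^2-1$. We have

$$\log g'(x)=\log\beta-\tfrac12\log(1-\Delta\tan^2x),\qquad \big(\log (g^{-1})'\big)'(y)=-\frac{\Delta\tan y}{\Delta+\cos^2y}.$$

So $\log g'$ has positive second derivative, and $\log(g^{-1})'$ has negative second derivative. The logarithm of the derivative of the first map is $\log g'(x+\alpha)-\log g'(x)$, where $x=g^{-1}(y)$. Its derivative has the sign of $\alpha$. The second map is treated in the same way. ∎

*Proof of Theorem 1.3(i).* **Step 1: Laminates.** Suppose the layers are orthogonal to the first axis, and let $f$ be the volume fraction of the fast phase. For $|s|<1$, the function $sy_2+\int_0^{y_1}\sqrt{n^2-s^2}$, where $n$ is the index, satisfies (2.1) and has complete calibrated trajectories. Therefore

$$\Big(f\sqrt{1-s^2}+(1-f)\sqrt{\beta^2-s^2},\ s\Big)\in\Gamma .$$

This arc is smooth and strictly convex. Only countably many of its points have a lattice normal, so the medium is not completely locked.

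**Step 2: An equation at a vertex.** If the medium is not a laminate, there is a point $w$ of the interface near which the interface is not a straight line. Around $w$ the sectors are alternately fast and slow.

Consider an affine corrector. Its characteristic through $w$ arrives in a *first* sector and leaves in a *last* sector, which may be the same. Nearby characteristics on its left cross in turn all the half-lines on that side, turning clockwise around $w$. Those on its right cross the others, turning counterclockwise. There are finitely many such configurations, and we fix one.

When a characteristic crosses an intermediate sector of angle $\alpha$, its angle of incidence increases by $\alpha$ on the left path and decreases by $\alpha$ on the right path. Let $\phi$ be the direction in the first sector. The two paths give directions $F_L(\phi)$ and $F_R(\phi)$ in the last sector, and these must agree modulo $2\pi$.

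Both maps are compositions of $g$, $g^{-1}$ and translations. They are increasing and analytic on the open interval $(\phi_-,\phi_+)$ where all the refractions are defined. Suppose that uncountably many $\phi$ occur. Then $F_L-F_R$ is constant on this interval.

**Step 3: The first and last sectors have the same phase.** In this case each of $F_L,F_R$ is a composition of translations and of maps of one of the two types in Lemma 4.1. The parameters $\alpha$ are positive for $F_L$ and negative for $F_R$. At least one of the two compositions contains such a map. So $(F_L-F_R)''$ never vanishes, which is a contradiction.

**Step 4: They have different phases.** Replacing $u$ by $-u$ if necessary, we may assume that the first sector is slow. Each path then begins and ends with the refraction $g$. We can write

$$F_L(\phi)=M\big(g(\phi-\vartheta_L)\big),$$

where $\vartheta_L$ is the direction of the first normal on the left. The map $M$ is a translation if the left path has one crossing. Otherwise $M''>0$, by Lemma 4.1.

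At each crossing, consider the angle of incidence on the fast side. These angles increase with $\phi$. From one crossing to the next, they strictly increase along the left path and strictly decrease along the right path.

As $\phi\downarrow\phi_-$, one of these angles tends to $-\pi/2$. This can happen only at the first crossing on the left, where it makes $F_L'$ blow up, or at the last crossing on the right, where it makes $F_R'$ blow up. Since $F_L'=F_R'$, it happens at both.

Write these two angles as $-\pi/2+s$ and $-\pi/2+s'$. Both $1-\cos s$ and $1-\cos s'$ are analytic functions of $\phi$ with a simple zero at $\phi_-$. Hence $s'$ is an odd analytic function of $s$ near $0$.

Now $F_R$ equals $s'$ up to a constant, while $F_L=M(-\pi/2+s)$. The remaining crossings on the left are not critical, so $M$ is analytic at $-\pi/2$. We conclude that $M''(-\pi/2)=0$. The left path therefore has only one crossing.

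The mirror argument at $\phi_+$ shows that the right path also has only one crossing. These two crossings become critical for the same value $\phi_-$, so their normals coincide. The interface is then straight near $w$, which is a contradiction. Hence $\mathcal A$ is at most countable. ∎

### 4.2 Junctions

*Proof of Theorem 1.3(ii)-(iv).* At a $k$-junction, let $q_1,\dots,q_k$ be the gradients in the sectors. By continuity of $u$, each difference $q_{j+1}-q_j$ is orthogonal to the half-line that separates the two sectors.

In case (iii), the two half-lines span the plane. So the two gradients are equal, and they belong to $\partial K_i\cap\partial K_j$.

In case (ii), suppose first that two half-lines are opposite. Then the gradients on the two sides of the third half-line are equal, which is impossible because the indices differ. Otherwise the $q_j$ form a triangle whose sides have prescribed, distinct directions. We can write $q_j=x+sv_j$, where $s\neq0$ and $v_1,v_2,v_3$ are fixed, distinct unit vectors. The equations $|q_j|=n_j$ give

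$$2s\,x\cdot(v_j-v_1)=n_j^2-n_1^2 .$$

Thus $x=x_0/s$ for a fixed vector $x_0$. The remaining equation $|x_0|^2s^{-2}+2x_0\cdot v_1+s^2=n_1^2$ has at most four solutions.

In case (iv), number the phases at the junction from $1$ to $k$. The half-lines span the plane, so the admissible tuples $(q_j)$ form a vector space of dimension $k$. The map $(q_j)\mapsto(H_j(q_j))\in\mathbb R^k$ is $C^1$ where no $q_j$ vanishes. By Sard's theorem, $(1/r_1,\dots,1/r_k)$ is a regular value for almost every $r$. Its preimage is then discrete, and hence at most countable. ∎

## 5 Proof of Theorem 1.4

Let $\Gamma_0=\{p\in\Gamma:|\arg p-\pi/4|<\pi/16\}$. All the estimates $o(1)$ below are uniform in $p\in\Gamma_0$ as $\beta\downarrow1$.

**Step 1: Long calibrated segments.** We have $|x-y|\le d(x,y)\le\beta|x-y|$. Therefore $1\le|p|\le\beta$ and $|Du|\le\beta$, so that

$$\int_{[0,1]^2}|Du-p|^2\le\beta^2-1 .$$

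The oscillation of $u-p\cdot y$ is thus $o(1)$. Hence every calibrated segment of length at least $1/4$ makes an angle $o(1)$ with $p$. In particular, it is not nearly parallel to an edge.

We will also use the following first-order condition. If an optimal trajectory runs along an edge and joins or leaves it at a point that is not a vertex, it does so on the slow side, at the angle $\arccos(1/\beta)=o(1)$.

**Step 2: Complete calibrated trajectories avoid the vertices.** Suppose $\gamma(0)=0$, and follow $\gamma$ until $|\gamma|=1/2$. If $\gamma(t)$ lies in a closed fast triangle, then $d(0,\gamma(t))=|\gamma(t)|$, so $\gamma$ is radial up to time $t$. After the last such time, $\gamma$ is straight inside a slow triangle.

If both parts had positive length, both would be nearly parallel to an edge. One of them would have length at least $1/4$, contrary to Step 1. So $\gamma$ leaves $0$ along a single long segment. The same holds for its arrival.

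By Step 1, $\gamma$ arrives through the slow triangle in the third quadrant, with a momentum $q$. It leaves through the fast triangle in the first quadrant, with a momentum $q'$. Both momenta are close to $p$.

Put $h(q)=q_1^2-q_2^2$ and $\Delta=\beta^2-1$. Refraction from slow to fast adds $\Delta$ to $h$ at a horizontal edge, and subtracts $\Delta$ at a vertical edge. Refraction at a diagonal preserves $r=q_1-q_2$, and in a phase of index $n$ we have

$$h=r\sqrt{2n^2-r^2},\qquad \frac{dh}{dr}=\frac{2(n^2-r^2)}{\sqrt{2n^2-r^2}} .$$

The last expression increases with $n$. So refraction from fast to slow at a diagonal acts on $h$ by a map $\Phi$ with $\Phi'>1$.

A ray with incoming momentum $q$ that passes just to the left of $0$ crosses a horizontal, a diagonal and a vertical edge, in this order. On the right the order is reversed. The outgoing momenta $q^L,q^R$ satisfy

$$h(q^L)=\Phi(h(q)+\Delta)-\Delta\ >\ \Phi(h(q)-\Delta)+\Delta=h(q^R).$$

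Hence $h(q')<h(q^L)$ or $h(q')>h(q^R)$.

In the first case, $q_2'>q_2^L$. Let $x_0,x_1,x_2$ be the crossing points of the left ray; the point $x_2$ lies on the positive vertical axis. Replace the passage of $\gamma$ through $0$ by a broken line through $sx_0,sx_1,sx_2$, keeping fixed one point on each of the two long segments. By Snell's law, the derivative of the travel time at $s=0^+$ telescopes to

$$(q^L-q')\cdot x_2<0 .$$

This contradicts optimality. The second case is symmetric.

**Step 3: There is no branching.** Suppose a complete calibrated trajectory runs along an edge. By Steps 1 and 2, it joins and leaves the edge on the slow side, at an angle $o(1)$. These three segments cross the slow triangle from near one end of the edge to near the other. One of them has length at least $1/4$, contrary to Step 1.

All crossings are therefore transversal, and the tangential momentum satisfies $|\eta_n|<1$. At such a crossing no slide can begin, and Snell's law determines the continuation. By concatenation, a calibrated arc that starts on a complete calibrated trajectory must follow it.

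**Step 4: Conclusion.** For each $p\in\Gamma_0$ there is a complete calibrated trajectory $\gamma$ at bounded distance from a line $\mathbb R\omega$, where $N(\omega)=p\cdot\omega=1$. For $p\in\mathcal P$ we take a periodic one, and otherwise we use Section 3.1.

Suppose $\Gamma$ has another normal $v$ at $p$, with $N(v)=p\cdot v=1$. Choose $z\in\Lambda$ such that $\omega\wedge z$ is large and has the sign of $\omega\wedge v$. The curves $\gamma+jz$ then lie in separated strips.

An optimal trajectory from $0$ to $tv$ crosses at least $ct$ of these curves in succession. Its duration is at most $Ct$ and its excess is $o(t)$. So one of its passages from a curve to the next has bounded duration and excess $o(1)$ as $t\to\infty$.

By translating and passing to the limit, we obtain a calibrated arc from a complete calibrated trajectory $\tilde\gamma$ to the disjoint curve $\tilde\gamma+z$. This contradicts Step 3.

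Thus $\Gamma$ has a unique normal at each point of $\Gamma_0$, and $\Gamma_0$ is of class $C^1$. It is close to a circular arc, so it is not a segment, and its normals fill an interval of directions. Uncountably many of its points therefore have a normal that is not parallel to a lattice vector. None of these points belongs to $\mathcal P$. Since $\mathcal A$ is at most countable by Section 4.1, the set $\Gamma\setminus(\mathcal P\cup\mathcal A)$ is uncountable. ∎
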